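# Hit-and-Run can be steered to exact uniformity in *d* steps on every high-dimensional convex body

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a $d$-dimensional hypercube, Hit-and-Run is exactly uniformly distributed once it has moved along every coordinate direction. We ask how many steps other convex bodies need when the directions may be chosen adaptively, with full knowledge of the body. We show that, for $d$ at least an absolute constant $d_0$, the answer is $d$ for every convex body and every starting point: suitable directions make the $d$-th point exactly uniform, and no choice achieves this sooner. In lower dimensions $d_0$ steps suffice, while two steps do not always suffice in a disc. The same walk is exactly uniform at a stopping time of mean $O(\ln d)$, and no exact stopping time has mean below $1+\frac12+\dots+\frac1d$. As an application, Pure Adaptive Search for convex programs is realized without error by a Hit-and-Run path. Our bounds count steps of the walk, not the cost of computing the directions.

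**Key words:** Hit-and-Run, Exact sampling, Direction choice, Stopping times, Pure Adaptive Search.

## 1. Introduction

Let $S\subset\mathbb R^d$ be a convex body, and consider the problem

$$\min_{x\in S}f(x).\tag{P}$$

Pure Adaptive Search (PAS), due to Patel, Smith and Zabinsky [11] and Zabinsky and Smith [18], draws each iterate uniformly from the region that improves on the previous one. Reaume, Romeijn and Smith [12] studied its implementation by Markov chains. They motivate their analysis with the hypercube, where a walk that resamples one coordinate at a time is *exactly* uniform as soon as all $d$ coordinates have been chosen. For general regions they turn to approximate sampling and coupling.

That example relies on the product structure of the cube, but the question behind it makes sense for any body. A step of Hit-and-Run (Smith [16]) selects a chord through the current point and moves to a uniform point of it. If we may select the chords as we like, how many steps does it take to make the current point exactly uniform? It is not clear that any bounded number suffices, since we have no control over where the walk lands on a chord.

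Earlier work on Hit-and-Run in general bodies concerns rates of convergence. For uniform directions, Lovász [8] and Lovász and Vempala [9] proved polynomial bounds, and sharper ones are due to Chen and Eldan [2], Kook and Vempala [7] and Zhang [19]. For isotropic bodies and warm starts these are of order $d^2$, up to logarithmic factors. The closest work is that of Kaufman and Smith [5], who choose the direction distribution so as to optimize a bound on the geometric rate of convergence. Exact stopping of a *given* process has been studied by Rost [13] and Lovász and Winkler [10], and bounded stopping times for diffusions by Ankirchner, Hobson and Strack [1]. Göbel et al. [4] convert approximate samplers on finite spaces into exact ones. We know of no result that makes Hit-and-Run exact in bounded time on a general convex body.

In this paper we show that in high dimension every convex body behaves like the cube. There is an absolute constant $d_0$ such that, for $d\ge d_0$, the least number of steps is exactly $d$, whatever the body and the starting point. The least *mean* number of steps of an exact stopping rule is $\Theta(\ln d)$, and one rule attains both bounds. Our rule uses complete knowledge of $S$, including the ability to draw from distributions defined by $S$. The result therefore determines what direction choice can achieve, but it is not an oracle algorithm.

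Section 2 proves the lower bounds and a lemma that removes small sampling errors exactly. Section 3 reduces the problem to a random plane and develops ways of moving in it. Section 4 proves the main result, and Section 5 applies it to PAS.

## 2. Direction Rules and Exact Sampling

Throughout, $d\ge2$ and $\pi_S$ is the uniform distribution on $S$. A *chord* is an intersection of $S$ with a line that has positive length.

DEFINITION 2.1. *Let $X_0=x_0\in S$. A* direction rule *selects, at each step $k$, a chord through $X_{k-1}$ as a measurable function of the past and of auxiliary randomness. Given all this, $X_k$ is uniform on the chord. An almost surely finite stopping time $T$ is* exact *if $X_T$ has distribution $\pi_S$.*

THEOREM 2.2. *For every $S$, $x_0$ and direction rule, every exact stopping time satisfies*

$$\Pr(T\ge d)>0\qquad\text{and}\qquad \mathbb E\,T\ge1+\tfrac12+\dots+\tfrac1d.$$

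*Proof.* For $\rho\le\operatorname{diam}S$, each step has length at most $\rho$ with conditional probability at least $\rho/\operatorname{diam}S$. If $T\le d-1$ almost surely, then

$$\Pr(|X_T-x_0|\le d\rho)\ge(\rho/\operatorname{diam}S)^{d-1}.$$

Under $\pi_S$ this probability is $O(\rho^d)$, a contradiction as $\rho\to0$.

Next let $\psi(x)=1-\inf\{s\ge0:x-x_0\in s(S-x_0)\}$. This function is concave and nonnegative on $S$, and $\psi(x_0)=1$. Shrinking a chord towards $X_{k-1}$ by the factor $1-s$ gives a segment on which $\psi\ge s\psi(X_{k-1})$. Hence $\psi(X_k)<s\psi(X_{k-1})$ has conditional probability at most $s$. The positive part of each increment of $-\ln\psi$ thus has conditional mean at most 1, and so $\mathbb E[-\ln\psi(X_T)]\le\mathbb E\,T$. Since $\pi_S(\psi\ge1-s)=s^d$, the left side equals $\int_0^1(1-s^d)/(1-s)\,ds=1+\frac12+\dots+\frac1d$. □

The bound $d$ is not always attained in low dimension.

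THEOREM 2.3. *If $S$ is the unit disc and $x_0$ is an interior point close enough to its boundary, then no direction rule makes $X_2$ uniform.*

*Proof.* Represent a chord by the vector joining its endpoints. Two chords through a common boundary point span an inscribed triangle, so their determinant is at most $3\sqrt3/2<3$ in absolute value. By continuity, for $x_0$ near the boundary there is a $\rho>0$ such that $B(x_0,2\rho)\subset S$ and any two chords meeting $B(x_0,\rho)$ have determinant at most 3 in absolute value.

Move $x_0$ to the origin and let $F(x)=(|x|^2+\epsilon^2)^{-1}$. As $\epsilon\to0$, the mean of $F$ under $\pi_S$ is $2\ln(1/\epsilon)+O(1)$. Write $X_1=sv_1$ and $X_2=X_1+rv_2$, where $v_1,v_2$ are the chords used. Then $s$ and $r$ are conditionally uniform on intervals of length 1. For $|s|\le\rho/2$,

$$\int_{\mathbb R}F(sv_1+rv_2)\,dr=\frac{\pi}{\sqrt{s^2\det(v_1,v_2)^2+\epsilon^2|v_2|^2}}\ge\frac{\pi}{\sqrt{9s^2+4\epsilon^2}},$$

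and the part of the line outside $S$ contributes $O(1)$. Integrating over $s$ gives $\mathbb E F(X_2)\ge\frac{2\pi}3\ln(1/\epsilon)-O(1)$. Since $2\pi/3>2$, the point $X_2$ is not uniform. □

Our upper bounds use the following scheme.

**Two-round scheme**

**Step 1.** Play a first round of steps. It ends by *offering* a chord through the current point, by offering nothing, or by *abandoning* the run. An offered chord $L$ is accepted with probability $\phi(L)$.

**Step 2.** If no chord was accepted and the run was not abandoned, play a second round. It either offers a chord, which is accepted, or abandons the run.

**Step 3.** An abandoned run selects a chord by a fallback procedure, possibly after further steps.

**Step 4.** Call the accepted or selected chord the *final chord*. Let $T$ be the index of the next step, and use the final chord at that step and at all later steps.

Only the acceptance decision depends on $\phi$. The next lemma is in the spirit of filling schemes [10, 13], and its proof uses Doeblin's contraction argument.

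LEMMA 2.4. *Let $\Lambda$ be a probability measure on chords, and let $\Lambda_0\le\Lambda$ be a measure of mass at least $0.9$. Suppose that:*

*(i) the subprobability law $H$ of the chord offered in the first round satisfies $H\ge\Lambda-0.1\Lambda_0$;*

*(ii) given any history at the start of the second round, the subprobability law $Q$ of the chord it offers satisfies $0.9\Lambda_0\le Q\le1.1\Lambda$;*

*(iii) for every $\phi$, $\Pr(\text{abandoned, final chord}\in\cdot\,)\le0.1\Lambda$.*

*Then, for some $\phi$, the final chord has law exactly $\Lambda$.*

*Proof.* Let $\mathcal M$ be the set of measures $0\le\mu\le H$ of mass $\frac12$. It is nonempty and complete in total variation. For $\mu\in\mathcal M$ take $\phi=d\mu/dH$. The final chord then has law $\mu+\Gamma(\mu)$, where $\Gamma(\mu)$ has mass $\frac12$ and comes from the runs that accept nothing in the first round.

By (iii), the second round is played with probability between $0.4$ and $0.5$. Hence

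$$0.36\Lambda_0\le\Gamma(\mu)\le0.65\Lambda,$$

and (i) shows that $\mu\mapsto\Lambda-\Gamma(\mu)$ maps $\mathcal M$ into itself.

Let $P(L,\cdot)$ be the law of the final chord given that $L$ was offered and refused. It does not depend on $\phi$, and it dominates $0.9\Lambda_0$. Since $\mu'-\mu$ has total mass zero,

$$\Gamma(\mu)-\Gamma(\mu')=\int\big(P(L,\cdot)-0.9\Lambda_0\big)\,(\mu'-\mu)(dL).$$

The norm of this measure is at most $0.19\|\mu-\mu'\|$. The map is therefore a contraction, and its fixed point satisfies $\mu+\Gamma(\mu)=\Lambda$. □

LEMMA 2.5. *For each $d$ there is a number $n(d)$ such that, for all $S$ and $x_0$, some two-round scheme has $T\le n(d)$ and $T$ exact.*

*Proof.* The problem is affinely invariant, so by John's theorem we may assume $B(0,1)\subset S\subset B(0,d)$. In this proof constants depend on $d$.

A step along the line towards a uniform point of $B(0,\frac12)$ has transition density at most $C|x-y|^{1-d}$. The function $|x|^{1-d}$ is locally in $L^{(d+1)/d}$, so by Young's inequality $d+1$ such steps give a density bounded by a constant.

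Continue with uniformly distributed directions. That chain has a symmetric transition density which, relative to $\pi_S$, is at least some $c>0$. Each step therefore multiplies the supremum distance between the relative density and 1 by at most $1-c$. After boundedly many steps, from any start, the law lies between $0.9\pi_S$ and $1.1\pi_S$.

Let each round consist of these steps and then offer the chord parallel to the first coordinate axis. Apply Lemma 2.4 with $\Lambda_0=\Lambda$ the law of that chord through a uniform point. □

## 3. Steering in a Plane

From now on $d$ is large, $p=d-2$, and $x_0=0$. The letters $c,C$ denote positive absolute constants whose values may change.

### 3.1. REDUCTION TO A PLANE

Before the first step, draw $Y_1,Y_2$ independently from $\pi_S$ and let $D=S\cap\operatorname{span}(Y_1,Y_2)$. The linear Blaschke–Petkantschin formula (Schneider and Weil [15], Theorem 7.2.1) says that, given this plane, $(Y_1,Y_2)$ has density proportional to $|\det(x,y)|^p$ on $D\times D$. Thus $\pi_S$ is the average of the measures

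$$\omega_D(dx)=\frac1Z\int_D|\det(x,y)|^p\,dy\,dx,\qquad Z=\int_D\int_D|\det(x,y)|^p\,dy\,dx.$$

We discard $Y_1,Y_2$, retain $D$, and steer the walk to $\omega_D$ along chords of $D$. All choices below can be made measurably in $D$; in particular, the fixed point in Lemma 2.4 is a limit of iterates.

The definition of $\omega_D$ commutes with linear maps. By John's theorem we may therefore assume

$$B(o,\tfrac14)\subset D\subset B(o,\tfrac12)$$

for some point $o$. Then $D$ has diameter at most 1 and contains $0$. We call the closed disc $B(o,\frac18)$ the *core*. A chord passing within $\frac3{16}$ of $o$, in particular one that meets the core, has length at least $\frac14$.

Let $n_\theta=(\cos\theta,\sin\theta)$, $t_\theta(x)=\langle x,n_\theta\rangle$ and $h(\theta)=\max_Dt_\theta$. Write $(\theta,t)$ for the chord $\{x\in D:t_\theta(x)=t\}$ and $\ell(\theta,t)$ for its length. Using polar coordinates for $y$, we see that $\omega_D$ is the law of a uniform point on a random chord whose law $\Lambda$ has density

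$$\lambda(\theta,t)=g(\theta)\,t^p\,\ell(\theta,t),\qquad 0\le\theta<2\pi,\quad0<t<h(\theta),$$

where

$$g(\theta)=\frac1Z\int_{\{s\,:\,s\,n_{\theta+\pi/2}\in D\}}|s|^{p+1}\,ds.$$

Our goal is a final chord with law $\Lambda$. Put

$$b=\tfrac1{160},\qquad\sigma=d^{-10},\qquad\mathcal B=\{(\theta,t):2b\le t\le h(\theta)-2\sigma\}.$$

LEMMA 3.1. *(a) If the line $t_\theta=0$ meets the core, then $g(\theta)\ge8^{-d}/d$.*

*(b) There is a function $m>0$ with $\int_0^{2\pi}m\le C/d$ such that, outside $\mathcal B$,*

$$\lambda(\theta,t)\le m(\theta)\min\{1,(t/2b)^p\}.$$

*In particular, $\Lambda(\mathcal B)\ge1-C/d$.*

*Proof.* In (a), the chord extends at least $\frac18$ from the origin in one direction, and $Z\le1$.

For (b), let $\Delta=\max_{D\times D}\det$, attained at $(x^*,y^*)$. Note that $\Delta\ge\frac1{16}$. If $x\in(1-\frac1d)x^*+\frac1dD$ and $y\in(1-\frac1d)y^*+\frac1dD$, then $\det(x,y)\ge(1-\frac4d)\Delta$. Hence $Z\ge c\,d^{-4}\Delta^p$. In the integral defining $g$ we have $|s|\le1$ and $|s|h(\theta)\le\Delta$. It follows that

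$$g\le Cd^416^p\le(4b)^{-p}\qquad\text{and}\qquad gh^p\le Cd^4.$$

Let $\ell^*(\theta)$ be the supremum of $\ell(\theta,t)$ over $t>h(\theta)-2\sigma$. The pointwise bound then holds with $m=2^{-p}+Cd^4\ell^*$, the first term covering $t<2b$.

Evaluate $t_{\theta+\delta}$ and $t_{\theta-\delta}$ at the two endpoints of such a chord and add. This gives

$$\ell^*(\theta)\sin\delta\le h(\theta+\delta)+h(\theta-\delta)-2h(\theta)\cos\delta+4\sigma.$$

Integrating over $\theta$ with $\delta=\sqrt\sigma$ yields $\int\ell^*\le C\sqrt\sigma=Cd^{-5}$. □

### 3.2. LEAVING THE STARTING POINT

The target $\omega_D$ gives mass of order $\rho^d$ to the disc $B(0,\rho)$. By the proof of Theorem 2.2, the walk has no steps to spare in matching this order, so it must leave the origin and stay away from it.

For $x,y\in D$ with $x\ne0$, let $U(x,y)$ be the set of unit directions $u$, taken up to sign, such that $y+\mathbb Ru$ meets the core and $|\det(x,u)|\ge|x|/10$. The first condition holds on an angle of at least $\frac12$, and the second fails on an angle of less than $\frac14$. So $U(x,y)$ has measure at least $\frac14$.

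A *clear step* from $x$ uses a direction uniform in $U(x,x)$. Its chord is at distance at least $|x|/10$ from the origin, and its transition density is at most $16/|x-x'|$.

If real random variables $\xi_1,\xi_2,\dots$ have conditional densities at most $A$ given their predecessors, then the volume of the $n$-dimensional ball gives

$$\Pr(\xi_1^2+\dots+\xi_n^2\le\rho^2)\le(5A\rho/\sqrt n)^n.\tag{1}$$

We call a stage of the walk *quick* if, given any history at its start, its number of steps $\tau$ satisfies $\Pr(\tau>n)\le(C/\sqrt n)^n$ for all $n\ge1$. The total length $\tau$ of at most $J$ consecutive quick stages satisfies

$$\mathbb E\,e^{\beta\tau}\le M(\beta)^J\qquad\text{for every }\beta>0,\tag{2}$$

where $M(\beta)$ depends only on $\beta$.

The next two lemmas use chords tangent to a level curve of a convex function, so that the function increases wherever the walk lands. This device is familiar from the games of Spencer [17] and Kohn and Serfaty [6].

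LEMMA 3.2. *From any $x\in D$ there is a quick stage, called an* escape, *that ends when the walk first has norm at least $\frac1{16}$. Its points all have norm at least $|x|/10$. For $n\ge1$ and $\rho>0$, the probability that it makes at least $n$ steps and its $n$-th point has norm at most $\rho$ is at most $(C\rho/\sqrt n)^n$.*

*Proof.* Rotate so that $o$ is on the first axis, and let $\Phi(x)=|x|+9|x_2|$. Then $|x|\le\Phi(x)\le10|x|$. At $x\ne0$, move in the unit direction $v$ orthogonal to

$$G=\hat x+9\operatorname{sgn}(x_2)e_2,\qquad\hat x=x/|x|,$$

where $\operatorname{sgn}0=1$. At $x=0$ take $v=e_1$. The line has slope at most $\frac19$ in absolute value, so it meets the core when $|x|<\frac1{16}$. The new point is thus $y=x+\xi v$, where $\xi$ has density at most 4.

For $x\neq0$ we have $\langle G,y\rangle=\langle G,x\rangle=\Phi(x)$ and $|\det(\hat x,v)|=\langle\hat x,G\rangle/|G|\ge\frac1{10}$. Therefore

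$$\Phi(y)-\Phi(x)\ge|y|-\langle\hat x,y\rangle\ge\frac{\det(\hat x,y)^2}{2|y|}\ge\frac{\xi^2}{200|y|}.$$

Multiplying by $\Phi(y)+\Phi(x)\ge|y|$ gives $\Phi(y)^2\ge\Phi(x)^2+\xi^2/200$, which also holds at $x=0$. All claims now follow from (1). □

### 3.3. APPROACHING A PRESCRIBED CHORD

Fix $\theta$ and write $t=t_\theta$. Suppose that $x\in D$ and $s>0$ satisfy

$$[t(x)-2s,\,t(x)+2s]\subset[0,h(\theta)].\tag{3}$$

Choose affine coordinates $(r,z)$, with $r=\pm(t-t(x))/s$, in which the chord $r=0$ is $0\le z\le1$ and $D\subset\{z\ge0\}$. For $|r|\le2$ the body is given by $z_-(r)\le z\le z_+(r)$, and

$$0\le z_-(r)\le|r|,\qquad|z_+(r)-1|\le|r|/2.\tag{4}$$

Indeed, $z_+$ is concave and nonnegative with $z_+(0)=1$, which gives the second bound. The first follows because $z_-$ is convex, $z_-(0)=0$ and $z_-(\pm2)\le2$.

LEMMA 3.3. *Under (3) there is a quick stage, called a* push, *that changes $t$ in a prescribed direction by an amount between $s/52$ and $s/4$. All its points satisfy $|t-t(x)|\le s/4$.*

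*Proof.* Let $r$ increase in the prescribed direction. Put $\kappa=\frac1{52}$ and $\Psi=r+\kappa z^2$. From $(r_k,z_k)$, move along the line

$$r=r_k-2\kappa z_k(z-z_k).$$

On this line $\Psi=\Psi(r_k,z_k)+\kappa(z-z_k)^2$. Stop as soon as $\Psi\ge5\kappa$.

Before stopping we have, inductively, $0\le\Psi<5\kappa$ and $0\le z_k\le2$, so $-4\kappa\le r_k\le5\kappa$. The part of the line with $0\le z\le2$ thus has $|r|\le13\kappa=\frac14$. By (4), this part contains the whole chord, and the chord covers $\frac14\le z\le\frac34$. The increments of $z$ therefore have conditional densities at most 2. Their squares sum to less than 5 as long as the stage has not stopped, so it is quick by (1). At the end $r\ge5\kappa-4\kappa=\kappa$. □

LEMMA 3.4. *Let $|x|\ge\frac1{16}$ and $b\le t^*\le h(\theta)-\sigma$. At most $C\ln d$ pushes bring the walk from $x$ to a point with $|t_\theta-t^*|\le\sigma^3$, through points of norm at least $c$.*

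*Proof.* First keep the angle fixed, and suppose that the current value $t$ and a goal $t'$ both lie in $[\zeta,h-\zeta]$, where $0<\zeta\le\frac12$. Push repeatedly towards $t'$ with

$$s=\tfrac12\min\{|t-t'|,\ t,\ h-t\}.$$

No push overshoots. Each one either multiplies $|t-t'|$ by at most $\frac{103}{104}$, or changes $\ln(t/(h-t))$ by at least $c$. The latter quantity moves monotonically within an interval of length $2\ln(1/\zeta)$. So $C\ln(1/\zeta)$ pushes achieve $|t-t'|\le\zeta$. Throughout, $t$ is at least $\frac78$ of the smaller of its initial value and $t'$. Call this a *slide* with accuracy $\zeta$.

A direction in $U(x,x)$ gives a chord $(\theta_0,t_0)$ through $x$ with $b\le t_0\le h(\theta_0)-\frac18$. We claim that $h\ge b/8$ on one of the two arcs from $\theta_0$ to $\theta$. Regard $h$ as the support function of $D$, and suppose that the two arcs contain unit vectors $m_1,m_2$ with $h(m_i)<b/8$. As $D$ has width at least $\frac12$,

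$$\tfrac12\le h(m_1)+h(-m_1)\le h(m_1)+h(m_2)+|m_1+m_2|,$$

so $|m_1+m_2|\ge\frac14$. One of $n_{\theta_0},n_\theta$ lies on the shorter arc between $m_1$ and $m_2$. It is a nonnegative combination of them with coefficient sum at most $2/|m_1+m_2|\le8$. Its support value is then below $b$, a contradiction.

Traverse the arc just found in angular increments of at most $\gamma=b/100$. At each angle, slide to $h/2$ with accuracy $\gamma$. At the next angle, the current value of $t$ is within $3\gamma$ of $h/2\ge6\gamma$, so the next slide is permitted. This takes a bounded number of pushes. On reaching $\theta$, slide to $t^*$ with accuracy $\sigma^3$. □

## 4. Exact Sampling in *d* Steps

### 4.1. TWO WAYS OF OFFERING A CHORD

Let $N=\lfloor d/4\rfloor$. By (2), an escape followed by the pushes of Lemma 3.4 takes more than $N$ steps with probability at most

$$\delta_d=\inf_{\beta>0}M(\beta)^{C\ln d}e^{-\beta N}.$$

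This holds for every start and goal, and the same bound applies to an escape alone. Since $\beta$ is arbitrary,

$$\delta_d^{1/d}\to0\qquad(d\to\infty).\tag{5}$$

The first procedure reproduces $\Lambda$ approximately on $\mathcal B$. Put $w=\sigma^2$.

**Aiming**

**Step 1.** Draw $(\theta,t^*)$ from $\Lambda$ conditioned on $b\le t^*\le h(\theta)-\sigma$.

**Step 2.** Escape, and then apply Lemma 3.4 to reach a point with $t_\theta=t_1$, where $|t_1-t^*|\le\sigma^3$. Abandon the run if this is not finished after $N$ steps.

**Step 3.** Step along the chord $(\theta,t_1)$. Then step along a chord, specified below, on which $t_\theta$ ranges over an interval of length $w$.

**Step 4.** Offer the chord with normal $n_\theta$ through the current point.

LEMMA 4.1. *From any point of $D$, aiming offers a chord with density $q$, where $q\le(1+o(1))\lambda$ everywhere and $q\ge(1-o(1))\lambda$ on $\mathcal B$. The error terms depend only on $d$.*

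*Proof.* Use the coordinates of (4) at $t_1$, with $s=\sigma/4$. After the first move in Step 3, the height $V=z$ is uniform on $[0,1]$ and independent of the past.

For $0\le\nu\le1$, join the lower boundary point at $t=t_1-\nu w$ to the upper boundary point at $t=t_1+(1-\nu)w$. This segment crosses $t=t_1$ at a height that varies continuously from 0 to 1 with $\nu$. By (4), the height differs from $\nu$ by at most $w/s=4\sigma$. Choose the least $\nu$ for which the height is $V$. The segment then passes through an interior point, so it is a whole chord, and we use it for the second move.

The new value of $t_\theta$ is uniform on $[a,a+w]$, where

$$|a-(t^*-wV)|\le\sigma^3+4\sigma w=5\sigma w.$$

Its conditional density at $t$ therefore lies between the two functions

$$w^{-1}\,\mathbf 1\{\pm5\sigma w\le t-t^*+wV\le(1\mp5\sigma)w\}.$$

Fix $V$ and integrate over $t^*$. The indicators restrict $t^*$ to intervals of length $(1\mp10\sigma)w$ within distance $2w$ of $t$. Since $\ell(\theta,\cdot)$ is concave and nonnegative on $[0,h]$, the function $\ln\lambda(\theta,\cdot)$ has Lipschitz constant at most $2p/b+2/\sigma$ on $[b/2,h-\sigma/2]$. So $\lambda$ varies by a factor $1+O(\sigma)$ over these intervals.

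Finally, Step 2 succeeds with probability at least $1-\delta_d$ for each $(\theta,t^*)$. The conditioning event in Step 1 has probability $1-O(1/d)$, and it contains the relevant intervals when $(\theta,t)\in\mathcal B$. Both bounds follow. □

The second procedure oversamples the chords outside $\mathcal B$. It starts from a point of norm at least $\frac1{16}$.

**Scattering**

**Step 1.** Draw $\theta$ with density proportional to $m$. If $h=h(\theta)=0$, offer nothing. Otherwise choose $v\in D$ with $t_\theta(v)=h$.

**Step 2.** Make a clear step to a point $X$. If $|\det(X,v)|<c_0|v|$, offer nothing.

**Step 3.** Select $j\ge0$ with probability $w_j=2^{-j-1}\min\{1,(2^{-j}h/b)^{p-1}\}$. With the remaining probability, offer nothing.

**Step 4.** Step along the chord through $X$ and $2^{-j}v$. Offer the chord with normal $n_\theta$ through the new point.

The density bound for clear steps allows us to fix an absolute constant $c_0>0$ for which the test in Step 2 is passed with probability at least $\frac12$. Let $R$ be the distance from the origin to the chord traversed in Step 4, and put $R=1$ if that step is not made.

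LEMMA 4.2. *Outside $\mathcal B$, the law of the chord offered by scattering is at least $cd\,\Lambda$. Moreover, $\Pr(R\le\rho)\le(C\rho)^{p-1}$ for $0<\rho<1$.*

*Proof.* Fix $\theta$, a point $X$ that passes the test, and $0<t<h$. If $t\ge t_\theta(X)$, take $j=0$. Otherwise take $j$ with $t/2\le2^{-j}h<t$. In both cases the chord in Step 4 covers the level $t$, and the new value of $t_\theta$ has density at least 1 there. Also

$$w_j\ge\tfrac t4\min\{1,(t/2b)^{p-1}\}\ge\tfrac b2\min\{1,(t/2b)^p\}.$$

The first claim now follows from Lemma 3.1(b).

For the second, note that

$$R\ge\frac{|\det(X,2^{-j}v)|}{|X-2^{-j}v|}\ge c_02^{-j}h.$$

The indices $j$ that allow $R\le\rho$ thus have total probability at most $(\rho/c_0b)^{p-1}$. □

### 4.2. THE NUMBER OF STEPS

We can now prove the main result.

THEOREM 4.3. *There are absolute constants $d_0$ and $C$ with the following property. For every $d\ge2$, every convex body $S\subset\mathbb R^d$ and every $x_0\in S$, there are a direction rule, depending on $S$ and $x_0$, and an exact stopping time $T$ such that:*

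*(a) $T\le\max\{d,d_0\}$, and $X_n$ has distribution $\pi_S$ for every $n\ge\max\{d,d_0\}$;*

*(b) for every $n\ge0$,*

$$\sup_A|\Pr(X_n\in A)-\pi_S(A)|\le\Pr(T>n)\le d^Ce^{-n}.$$

*In particular, $\mathbb E\,T=O(\ln d)$.*

*Proof.* In a two-round scheme, once the step $T$ has been reached, every point is uniform on the final chord given the history up to its selection. So $X_n$ and $X_T$ have the same law on the event $\{T\le n\}$. It therefore suffices to construct a scheme with $T$ exact and with the stated bounds on $T$. Lemma 2.5 handles any bounded range of dimensions, by enlarging $d_0$ and $C$. So let $d$ be large, and work in the plane of Section 3.1.

The first round begins with an escape, and abandons the run if the escape is not finished after $N$ steps. Otherwise it scatters with probability $\frac1{20}$ and aims with probability $\frac{19}{20}$. The second round aims. A run that is not abandoned has $T\le3N+5\le d$, and abandonment can occur only up to time $3N+2\le d-4$.

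The fallback procedure is as follows.

1. A run abandoned during the initial escape continues that escape until it ends or time $d-4$ is reached.
2. If time remains before $d-4$, the run makes a clear step and repeats that chord until time $d-4$.
3. It then makes three clear steps.
4. Its final chord passes through $X_{d-1}$, in a direction uniform in $U(X_{d-1},0)$.

Thus an abandoned run has $T=d$.

Take $\Lambda_0$ to be the restriction of $\Lambda$ to $\mathcal B$. For large $d$, Lemmas 3.1, 4.1 and 4.2 give conditions (i) and (ii) of Lemma 2.4. To verify (iii), fix any $\phi$ and let $E$ be the event of abandonment, so that $\Pr(E)\le3\delta_d$. We first show that

$$\Pr(E,\ |X_{d-4}|\le\rho)\le(\eta_d\rho)^{d-4}\qquad\text{for all }\rho>0,\tag{6}$$

where $\eta_d\to0$ depends only on $d$.

Runs whose initial escape makes $d-4$ steps contribute at most $(C\rho/\sqrt{d-4})^{d-4}$, by Lemma 3.2. Consider any other abandoned run, with $R=1$ if it did not scatter. We have $|X_{d-4}|\ge c_1R$ for an absolute constant $c_1$. Indeed, after the initial escape, the pushes, the moves in Step 3 of aiming and the clear step in scattering all stay at distance at least $c$ from the origin. The last step of scattering stays at distance at least $R$. The second escape and the waiting period each lose at most a factor of 10.

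If $\rho\ge c_1$, these runs contribute at most $3\delta_d\le3\delta_d(\rho/c_1)^{d-4}$. If $\rho<c_1$, the run must have scattered with $R\le\rho/c_1<1$ and then been abandoned in the second round. By Lemma 4.2 this has probability at most $\delta_d(C\rho)^{d-3}$. Together with (5), these estimates prove (6).

A clear step reduces the norm by at most a factor of 10. A path of three clear steps ending at $x$ therefore stays in $B(0,1000|x|)$. The planar function $1/|y|$ is locally in $L^{3/2}$, so Young's inequality and scaling bound the three-step transition density at $x$ by $C|x|$. By (6), the density of $X_{d-1}$ on $E$ is at most

$$C|x|\,(1000\eta_d|x|)^{d-4}\le(C\eta_d)^{d-4}|x|^{p-1}.$$

The direction of the final chord $(\theta,t)$ has conditional density at most 4, and $|X_{d-1}|\le10t$. Hence the density of the final chord on $E$ is at most

$$4(C\eta_d)^{d-4}(10t)^{p-1}\min\{\ell(\theta,t),\,20t\}.$$

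Only angles for which the line $t_\theta=0$ meets the core can occur. For these angles, $g(\theta)\ge8^{-d}/d$, and $\ell(\theta,t)\ge\frac14$ whenever $t\le\frac1{16}$. Thus $\min\{\ell,20t\}\le80t\ell$ for all $t$, and the density is at most $(C\eta_d)^{d-4}\lambda\le0.1\lambda$. This is (iii).

By Lemma 2.4, some $\phi$ gives the final chord the law $\Lambda$. Then $X_T$ has law $\omega_D$ given $D$, and so it has law $\pi_S$.

A run that is not abandoned consists of at most $C\ln d$ quick stages and five further steps. By (2) with $\beta=1$, the probability that it is not abandoned and has $T>n$ is at most $d^Ce^{-n}$. Abandoned runs have $T=d$ and probability at most $3\delta_d\le e^{-d}$. This proves (b). □

COROLLARY 4.4. *Let $d\ge d_0$. For every convex body $S\subset\mathbb R^d$ and every $x_0\in S$, the least $n$ for which some direction rule makes $X_n$ exactly uniform is $n=d$. It is attained by a rule whose direction distribution depends only on the step number and the current point (for the given $S$ and $x_0$). The infimum of $\mathbb E\,T$ over all rules and exact stopping times lies between $\ln d$ and $C\ln d$.*

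*Proof.* The bounds follow from Theorems 2.2 and 4.3. For the second assertion we use the argument of Derman and Strauch [3]. At step $k$ and position $x$, draw the direction from its conditional law given $X_{k-1}=x$ under the rule of Theorem 4.3. By induction on $k$, the law of each $X_k$ is unchanged. □

Theorem 4.3(b) also separates approximate from exact sampling in this model. An error of $\delta$ in total variation needs only $C\ln d+\ln(1/\delta)$ steps, whereas zero error at a fixed time needs $d$.

## 5. Pure Adaptive Search for Convex Programming

Let $f$ in (P) be convex and continuous, scaled to have range $[0,1]$. We regard PAS as stopped if it finds an optimal point.

THEOREM 5.1. *From any $x_0\in S$, the iterates of PAS can be realized, with exactly their joint distribution, as a subsequence of a Hit-and-Run path. Each step uses a chord of the closure of the current improving region, selected with full knowledge of that region. Each iteration takes at most $\max\{d,d_0\}$ steps, and $O(\ln d)$ steps on average. In particular, for $0<\alpha,\varepsilon<1$, a point with error at most $\varepsilon$ is found with probability at least $1-\alpha$ within*

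$$\max\{d,d_0\}\cdot\left\lceil(d+1)\ln\frac1{\alpha\varepsilon}\right\rceil$$

*steps.*

*Proof.* The first region is $S$. If an iterate $x$ is not optimal, then the closure of $\{y\in S:f(y)<f(x)\}$ is a convex body containing $x$. Apply Theorem 4.3 to this body, starting at $x$. Given the past, the point at the stopping time is uniform on the improving region, as PAS requires.

The iteration count is that of Schmeiser and Wang [14], and we recall the argument. Let $F_k$ be the value of the $k$-th iterate, with $F_0=1$. Shrinking the current region towards an optimum shows that $F_{k+1}\le sF_k$ with conditional probability at least $s^d$. Hence $\mathbb E\,F_k\le(d/(d+1))^k$, and Markov's inequality gives the bound. □

## 6. Concluding Remarks

The exactness of Hit-and-Run on the cube does not require a product structure. When directions are chosen adaptively with knowledge of the body, $d$ steps are necessary and sufficient on every convex body of large enough dimension, and the optimal mean number of steps is of order $\ln d$.

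We have not estimated $d_0$. Theorem 2.3 shows that it exceeds 2, and its least value is open. It is also open how closely these step counts can be approached by directions computed cheaply from a membership oracle. Theorem 2.2 applies to every such method, and Theorem 4.3 shows that a stronger lower bound would have to use the restrictions placed on the direction rule.
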